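# A DIMENSION THAT GOVERNS THE ESTIMATION OF AN INTENSITY UNDER ARBITRARY CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We attach a combinatorial dimension $D_n(S)$ to any model $S$ of hazard rates or transition intensities. When the censoring and the covariates are arbitrary, the minimax Hellinger risk is at least of order $D_n(S)/n$. Conversely, we build for every model a robust estimator whose estimation error is at most of order $(D_n(S)+1)(\log^4 n+\lambda)/n$. Here $\lambda$ is the expected log-star of the range of the true intensity at the observed events. No boundedness, entropy or Vapnik–Chervonenkis condition is imposed. The term $\lambda$ disappears for convex models. In general it is necessary and its order is exact: there is a model of dimension at most 2 on which no estimator is uniformly consistent.

## 1. INTRODUCTION

**1.1. Statistical settings.** We observe $n\ge3$ independent and identically distributed individuals and wish to recover a function $s$. The first three frameworks below are those of Sart [Sar17].

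**Framework 1** (Density). *An individual is a real random variable $T$ with Lebesgue density $s$.*

**Framework 2** (Hazard rate). *A lifetime with hazard rate $s$ is observed up to an independent censoring time.*

**Framework 3** (Transition intensity). *An individual is an inhomogeneous Markov process with finitely many states, and $s$ is its intensity of transition from state 1 to the absorbing state 0. The probability of two jumps in a short interval is negligible compared with its length.*

**Framework 4** (Aalen's model with covariates). *An individual consists of an event time $T\in(0,\infty]$, a predictable process $Y\ge0$, and a predictable process $Z$ with values in a Borel space $\mathcal X$. The counting process $1_{T\le t}$ has intensity $s(Z(t))Y(t)$. Either $Z(t)=t$, or $\int Y\,dt<\infty$.*

Frameworks 2 and 3 are instances of framework 4, in which $Z(t)=t$ and $Y$ indicates that the individual is at risk [ABGK93]. In framework 1 we set $Z(t)=t$ and $Y=1$ on $\mathbb R$. We use the loss of [Sar17],
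$$h^2(f,g)=\frac1{2n}\sum_{i=1}^n\int\big(\sqrt f-\sqrt g\big)^2(Z_i(t))\,Y_i(t)\,dt .$$

A *model* $S$ is a non-empty set of measurable functions from $\mathcal X$ to $[0,\infty)$. We take it countable to avoid measurability issues. Accordingly, we call $S$ *convex* if it is stable under midpoints, and a *cone* if it is stable under multiplication by positive rationals. The minimax risk is
$$R_n(S)=\inf_{\tilde s}\ \sup\ \mathbb E[h^2(s,\tilde s)],$$
where the supremum runs over all laws in framework 4 with $s\in S$. We write $R_n'(S)$ for the same quantity in framework 3.

**1.2. On the optimality of ρ-estimators.** The aim of ρ-estimation [BBS17, BB18] is a single method that is robust and nearly minimax on every model. Its known risk bounds rest on sufficient conditions, such as a finite metric dimension, a Vapnik–Chervonenkis property, or the crossing condition of [Sar17]. The same is true of the recent Hellinger bounds of [CL26]. Section 1.2 of [Sar17] observes that the resulting rates are nearly minimax in all known examples. We ask whether such a statement can be proved for all models at once.

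In density estimation the prospects are poor. Entropy determines the minimax rate when the Hellinger and Kullback–Leibler geometries are comparable [Bir83, YB99], and a robust version for bounded star-shaped models is in [LN25]. Without such restrictions, no single number governs the sample complexity [LBD23]. A model can even be estimable in total variation without being robustly estimable [BBKL23].

Censoring changes the question. An estimator in framework 3 or 4 must work whichever parts of $\mathcal X$ the individuals are exposed to. We show that the minimax risk then has a combinatorial description.

**1.3. A dimension and new risk bounds.**

**Definition.** *Let $d\ge1$ and $0<\gamma\le1/10$. We say that $S$ contains a $(d,\gamma)$-cube if there are points $x_1,\dots,x_d$, numbers $b_i>0$ and $a_i\in[0,(1-10\gamma)b_i]$, and functions $f_\sigma\in S$ indexed by the subsets $\sigma$ of $\{1,\dots,d\}$, such that*
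$$|f_\sigma(x_i)-b_i|<\gamma b_i\ \text{ for } i\in\sigma,\qquad |f_\sigma(x_i)-a_i|<\gamma b_i\ \text{ for } i\notin\sigma .$$
*The dimension $D_n(S)$ is the largest $d\le n$ for which $S$ contains a $(d,\frac1{10}\sqrt{d/n})$-cube, and is $0$ if there is none.*

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to obtain a value at most 1. Let $\lambda_n$ be the $\log^*$ of the oscillation of $\log s$ over the observed events. Thus $\lambda_n\le3$ unless two of these values of $s$ differ by a factor larger than $10^{10^6}$.

For every model, we prove that $R_n(S)\ge cD_n(S)/n$, and we build an estimator such that, whatever $s$,
$$\mathbb E[h^2(s,\hat s)]\le C\Big\{\inf_{f\in S}\mathbb E[h^2(s,f)]+\frac{D_n(S)+1}{n}\big(\log^4n+\mathbb E[\lambda_n]\big)\Big\}.\tag{1}$$
Up to the last factor, one procedure is therefore minimax on all models, and robustness costs nothing more. We also show that the term $\mathbb E[\lambda_n]$ cannot be improved beyond a constant factor.

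**1.4. On related work.** Our dimension is a multiplicative, scale-sensitive form of Natarajan's [Nat89, Sim97]. Scale-sensitive dimensions and empirical entropies govern bounded regression with arbitrary design [ABCH97, RST17]. They lead one to expect (1) when all functions of $S$ lie between two positive constants. The difficulties here are that the values of $s$ are neither bounded nor observed, and that the exposure stops at the event. Natarajan's dimension also fails to characterize classification with infinitely many labels [BCDMY22], although in that problem the labels are observed.

We borrow several tools. The test is that of [Sar17]. Claim 1 adapts the disambiguation argument of [AHHM21]. Compression by a majority vote and its analysis come from [LW86, MY16], and compression was applied to densities in [ABH+20]. The recursion in Theorem 6 is modelled on a lower bound for differential privacy [BNSV15]. The main new tool is Proposition 2.

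**1.5. Organization of the paper.** Section 2 defines the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2. THE ESTIMATION METHOD

**2.1. Notations.** When $T_i<\infty$, we call $X_i=Z_i(T_i)$ an *event*. Let $N_i=1_{T_i<\infty}\delta_{X_i}$, let $M_i$ be the image of $Y_i(t)\,dt$ under $Z_i$, and let $\Lambda_i=sM_i$. Set
$$\zeta_i(t)=\Big(Z_i(t),\ \Big(\int_{-\infty}^t g(Z_i(u))Y_i(u)\,du\Big)_{g\in S}\Big).$$
We use only two properties of the frameworks. For measurable $F\ge0$ and bounded measurable $\varphi$,
$$\mathbb E\big[F(\zeta_i(T_i))1_{T_i<\infty}\big]=\mathbb E\int F(\zeta_i(t))\,s(Z_i(t))Y_i(t)\,dt,\tag{2}$$
$$\mathbb E\exp\Big(\int\varphi\,dN_i-\int(e^\varphi-1)\,d\Lambda_i\Big)\le1.\tag{3}$$
Both are immediate in framework 1. In framework 4, (2) holds because $\zeta_i$ is predictable, and (3) follows from the exponential supermartingale. In particular:

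- $s>0$ at all events, almost surely;
- $p=\mathbb E[N_i]=\mathbb E[\Lambda_i]$ is a sub-probability measure;
- $\mathbb E[e^{\Lambda_i(\mathcal X)/2}]\le e$.

We shall split the individuals into two groups. Within a group, $N,M,\Lambda$ are the sums of the $N_i,M_i,\Lambda_i$, the set $\hat I$ indexes the events, and $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2dM$.

For $E\subset\hat I$, let $\omega_E(g)=\max_{i,j\in E}\log(g(X_i)/g(X_j))$. This is $0$ if $E$ is empty and $\infty$ if $g$ vanishes at one of these events. Thus $\log^*\omega_{\hat I}(s)\le\lambda_n$. The letters $c,C$ denote positive universal constants whose values may vary.

**2.2. Compression.** In the rest of Section 2 and in Section 3.1, we suppose that
$$S\text{ contains no }(d,\gamma)\text{-cube},\qquad 1\le d\le \frac n{400},\qquad \frac1{10\sqrt n}\le\gamma\le\frac1{200}.\tag{4}$$
Let $\eta=\gamma/2$, so that $1/\eta\le n$. For $y>0$, let $[y]$ be the largest element of $e^{\eta\mathbb Z}$ not exceeding $y$, and let $[0]=0$. We write $u\approx v$ when $u\ge(1-10\gamma)v$ and $v\ge(1-10\gamma)u$.

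**Lemma 1.** *There is an integer $k\in[d,Cd\log^3n]$ with the following property. For each measurable $w:\mathcal X\to[0,\infty)$, there is a measurable rule $\Phi_w$ that turns $k$ pairs $(x_j,y_j)$ into a non-negative function on $\mathcal X$. If $g\in S$, and $E$ is a non-empty set of at most $n^2$ points at which $g\vee w>0$, then for some $x_1,\dots,x_k\in E$,*
$$\Phi_w\big((x_j,[(g\vee w)(x_j)])_{j\le k}\big)\approx g\vee w\quad\text{on }E.$$

**2.3. Heuristics.** By Lemma 1, a good approximation of $s$ is described by its values at $k$ events. These values are unknown and unbounded, so we must find their orders of magnitude before we can enumerate them. The pilot estimator below does this by choosing a function that no competitor of moderate mass greatly exceeds at many events.

The enumeration gives a short list of functions. They may have a huge integral over regions without events. We therefore trim them before selecting one by a penalized ρ-criterion.

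**2.4. The procedure.** Split the individuals into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Ties are broken by a fixed enumeration.

*Step 1: a pilot, on the first group.* Let $S'=\{g\in S:\int g\,dM\le n^3\}$ and
$$\pi(g)=\min_{E\subset\hat I}\big\{|\hat I\setminus E|+2d\log^*\omega_E(g)\big\}.$$
If $S$ is convex, take $\pi=0$ instead. Let $g_0$ minimize over $S'$ the bounded integer-valued criterion
$$\Gamma(g)=\max_{g'\in S'}\big\{N(g'>2e^{n^2}g)-\pi(g')\big\}+\pi(g).$$

*Step 2: a list, on the first group.* Let $\mathcal L$ consist of the zero function and of all functions $\Phi_0((x_j,y_j)_{j\le k})$ such that each $x_j$ is an event with $g_0(x_j)>0$, each $y_j\in e^{\eta\mathbb Z}$, and $|\log(y_j/g_0(x_j))|\le n^2+2$. If $S'$ is empty, let $\mathcal L=\{0\}$. In all cases $\log|\mathcal L|\le Ck\log n$.

*Step 3: a ρ-estimator, on the second group.* For $\kappa=(v,g)\in\mathcal L\times S$, set
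$$W_\kappa=\{g<v/8\},\qquad U_\kappa=\mathcal X\setminus\{v/2\le g\le2v\},\qquad q_\kappa=v1_{\mathcal X\setminus W_\kappa},\qquad \mathrm{pen}(\kappa)=20N(U_\kappa).$$
Keep only those $\kappa$ for which $\int q_\kappa\,dM<\infty$. With $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$, $\psi(\infty)=1$ and $0/0=1$, define
$$\mathbf T(q,q')=\int\psi(q'/q)\,dN-\frac14\int(q'-q)\,dM,$$
$$\Upsilon(\kappa)=\sup_{\kappa'}\{\mathbf T(q_\kappa,q_{\kappa'})-\mathrm{pen}(\kappa')\}+\mathrm{pen}(\kappa).$$
Choose $\hat\kappa$ with $\Upsilon(\hat\kappa)\le\inf\Upsilon+1$, and let $\hat s_2=q_{\hat\kappa}$.

*Step 4: gluing.* Exchange the groups to obtain $\hat s_1$. If $M^{(1)},M^{(2)}$ are the measures $M$ of the two groups, set
$$\sqrt{\hat s}=\sum_{j=1}^2\frac{dM^{(j)}}{d(M^{(1)}+M^{(2)})}\sqrt{\hat s_j}.$$

## 3. RISK BOUNDS

**3.1. A bound on the number of spikes.** A fixed function of moderate mass is very unlikely to be much larger than $s$ at an event. A function chosen after seeing the data can have such spikes, but the absence of cubes limits their number.

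**Proposition 2.** *Assume (4). In either group, with probability at least $1-n^{-2}$, every $g\in S$ with $\int g\,dM\le n^3$ satisfies*
$$N(g\ge e^{n^2}s)\le\pi(g)+2d\lambda_n+4d.$$
*If $S$ is convex, this holds with $d$ as the right-hand side.*

**3.2. Main theorem.** When $d>n/400$ or $\gamma>1/200$, we set $\hat s=0$.

**Theorem 3.** *Let $S$ be a model containing no $(d,\gamma)$-cube, where $d\ge1$ and $1/(10\sqrt n)\le\gamma\le1/10$. In each of the four frameworks, and whatever $s$,*
$$\mathbb E[h^2(s,\hat s)]\le C\Big\{\inf_{f\in S}\mathbb E[h^2(s,f)]+\gamma^2+\frac dn\big(\log^4n+\mathbb E[\lambda_n]\big)\Big\}.$$
*If $S$ is convex, the term $\mathbb E[\lambda_n]$ can be removed.*

For an arbitrary model, (1) follows by taking $d=D_n(S)+1$ and $\gamma=\frac1{10}\sqrt{d/n}$, or $\hat s=0$ if $D_n(S)=n$.

**3.3. The minimax risk.**

**Theorem 4.** *Every model satisfies $R_n(S)\ge cD_n(S)/n$. If $S$ is a cone of right-continuous functions on $[0,\infty)$, then also $R_n'(S)\ge cD_n(S)/n$.*

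Let $\lambda(S)$ be the supremum over $f\in S$ of the $\log^*$ of the oscillation of $\log f$ on $\{f>0\}$.

**Corollary 5.** *For every model $S$ and whatever $s$, the estimator in (1) satisfies*
$$\mathbb E[h^2(s,\hat s)]\le C\Big\{\inf_{f\in S}\mathbb E[h^2(s,f)]+\Big(R_n(S)+\frac1n\Big)\big(\log^4n+\mathbb E[\lambda_n]\big)\Big\}.$$
*Moreover,*
$$c\,\frac{D_n(S)}n\le R_n(S)\le C\,\frac{D_n(S)+1}n\big(\log^4n+\lambda(S)\big).\tag{5}$$
*If $S$ is convex, $\lambda_n$ and $\lambda(S)$ can be removed. If $S$ is convex or $\lambda(S)<\infty$, then $R_n(S)\to0$ if and only if $D_n(S)/n\to0$. For cones of right-continuous functions on $[0,\infty)$, all these statements also hold with $R_n'$ in place of $R_n$.*

Here are three illustrations.

- The subgraphs of a cube shatter the points $(x_i,(a_i+b_i)/2)$. Hence $D_n(S)$ never exceeds the VC-subgraph dimension.
- Consider the functions on $[0,1]$ with $|\log f(x)-\log f(y)|\le|x-y|^\beta$, where $0<\beta\le1$. Two points of a cube are at distance at least $(c\gamma)^{1/\beta}$, and piecewise linear functions $\log f$ show that this spacing suffices, up to a constant. Thus $D_n(S)$ is of order $n^{1/(2\beta+1)}$.
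- For all non-increasing functions, the choice $b_i=2a_i=2^{-i}$ gives $D_n(S)\ge\lfloor n/4\rfloor$. The monotone rates of [Sar17] must therefore depend on the target.

**3.4. The log-star term is necessary.**

**Theorem 6.** *Let $\ell,J$ be positive integers with $\ell J\le n$. There is a cone $S$ of right-continuous step functions such that*
$$D_n(S)\le2\ell,\qquad\lambda(S)\le CJ,\qquad R_n(S)\wedge R_n'(S)\ge c\,\frac{\ell J}n .$$
*There is also a single such cone with $D_n(S)\le2$ and $R_n(S)\wedge R_n'(S)\ge c$ for all $n\ge3$.*

Remark 1. When $J\ge\log^4n$, these models attain the upper bound in (5) up to a universal constant.

Remark 2. We do not claim that the exponent 4 is optimal. Optimality refers to the least favourable censoring, and a particular design may allow a faster rate. In frameworks 1 and 2 we claim only the upper bound. The procedure is not meant to be computationally efficient.

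## 4. PROOFS

**4.1. Proof of Lemma 1.**

**Claim 1.** *Let $x_1,\dots,x_m\in\mathcal X$ and $b_1,\dots,b_m>0$. Call $f$ high at $i$ if $|f(x_i)-b_i|<\gamma b_i$, and low at $i$ if $f(x_i)\le(1-10\gamma)b_i$. There is a collection $\mathcal A$ of subsets of $\{1,\dots,m\}$, with $\log|\mathcal A|\le2d\log^2(1+m/\gamma)$, such that for each $f\in S$ some $A\in\mathcal A$ contains all its low indices and none of its high indices.*

*Proof.* At index $i$, give $f$ the label $b_i$ if it is high, the label $\gamma b_i\lfloor f(x_i)/(\gamma b_i)\rfloor$ if it is low, and no label otherwise. There are at most $1/\gamma$ labels per index.

A *pattern* is a set of indices together with a low label $a_j$ for each of them. A family $F\subset S$ *shatters* it if every choice between $a_j$ and $b_j$ on these indices is realized in $F$. Let $\nu_i(F)$ count the shattered patterns whose indices are all at least $i$. Shattered patterns have fewer than $d$ indices, so $\nu_1(S)\le(1+m/\gamma)^d$.

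Let $F_a$ be the set of elements of $F$ with label $a$ at $i$. For every low label $a$,
$$\nu_{i+1}(F_{b_i})+\nu_{i+1}(F_a)\le\nu_i(F).$$
Indeed, a pattern counted twice on the left is shattered by $F$ both with and without $(i,a)$ added.

Given $f$, start with $F=S$ and visit $i=1,\dots,m$. Predict "high" if $\nu_{i+1}(F_{b_i})>\nu_i(F)/2$, and "low" otherwise. If the label of $f$ contradicts the prediction, correct the prediction and keep only the elements of $F$ with that label. Otherwise leave $F$ unchanged.

The current count never increases, and each correction at least halves it. It remains at least 1 because $f\in F$. There are thus at most $d\log_2(1+m/\gamma)$ corrections, and their positions and labels determine the whole run. Take for $A$ the set of indices whose corrected prediction is "low". □

Let $r=\lceil C_0d\log^2n\rceil$, where the universal constant $C_0$ is so large that $|\mathcal A|2^{-r/10}\le1/20$ when $m=2r$. Say that $f'$ is *below* $f$ at $x$ if $(f'\vee w)(x)<(1-10\gamma)(f\vee w)(x)$.

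We first define a weak rule. Given points $x_1,\dots,x_{2r}$ and values $y_1,\dots,y_r$, let
$$\mathcal C=\{f\in S:[(f\vee w)(x_i)]=y_i\text{ for all }i\le r\}.$$
Call $f\in\mathcal C$ *eligible* if no element of $\mathcal C$ is below $f$ at more than $r/10$ of the points $x_{r+1},\dots,x_{2r}$. The rule predicts $(f\vee w)(x_{2r})$ at $x_{2r}$, where $f$ is the first eligible function. It predicts 0 if there is none.

Draw the $x_i$ independently from any probability on $E$, and let $b_i=(g\vee w)(x_i)$ and $y_i=[b_i]$. We show that $g$ is eligible with probability at least $19/20$. Call $i$ *active* if $w(x_i)<(1-10\gamma)b_i$. Every $f\in\mathcal C$ is high at each active $i\le r$. If $f$ is below $g$ at $x_i$, then $i$ is active and $f$ is low at $i$. So if $g$ is not eligible, some $A\in\mathcal A$ has more than $r/10$ active indices, all in the second half. By exchangeability, we may fix the points and $\mathcal A$ and then permute the indices at random. The probability in question is therefore at most $|\mathcal A|2^{-r/10}\le1/20$.

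When $g$ is eligible, each of $g$ and the selected $f$ is below the other at no more than $r/10$ of the last $r$ points. The selection is symmetric in these points. The prediction thus fails to be $\approx(g\vee w)(x_{2r})$ with probability at most $1/20+1/5=1/4$.

By the minimax theorem, there is a law on the tuples $(x_1,\dots,x_{2r-1})\in E^{2r-1}$ under which the failure probability is at most $1/4$ at each point of $E$. Draw $t$ independent tuples, where $t$ is the least odd integer larger than $16\log n$. By Hoeffding's inequality, the median of the $t$ predictions fails somewhere on $E$ with probability at most $n^2e^{-t/8}<1$. Let $\Phi_w$ be this median and $k=t(2r-1)$. □

**4.2. Proof of Proposition 2.** Fix $\beta_1,\dots,\beta_d\ge\beta>0$. At a point $x$ with $s(x)>0$, call $g$ *$i$-high* if $\beta_i\le g(x)/s(x)<e^\eta\beta_i$, and *$i$-low* if $g(x)/s(x)<\eta\beta_i$. When $S$ is convex, drop the upper bound in the definition of $i$-high.

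**Claim 2.** *Consider the event that the individuals $1,\dots,d$ all have an event, and that some $g\in S$ with $\max_{i\le d}\int g\,dM_i\le n^3$ is $i$-high at $X_i$ for every $i\le d$. Its probability is at most $2^dd^2n^3/(\eta\beta)$.*

*Proof.* Write the values of $\zeta_i$ as $z_i=(x_i,m_i)$. Let $B$ be the set of $(z_1,\dots,z_d)$ for which all $s(x_i)$ are positive and some $g\in S$, called a witness, is $i$-high at $x_i$ with $m_i(g)\le n^3$ for every $i$. On the event of the claim, $(\zeta_i(T_i))_{i\le d}\in B$.

For non-empty $J\subset\{1,\dots,d\}$, let $B_J$ be the part of $B$ on which no element of $S$ is $i$-low at $x_i$ for all $i\in J$ and $i$-high at $x_i$ for all $i\notin J$.

The sets $B_J$ cover $B$. Otherwise all $2^d$ combinations of high and low would occur at some $x_1,\dots,x_d$, which gives a $(d,\gamma)$-cube with $b_i=\beta_is(x_i)$ and $a_i=0$. In the convex case one more step is needed. Given $y\in\prod_i[\eta b_i,b_i]$ and $\theta\in\mathbb R^d$, one of the $2^d$ functions satisfies $\theta_i(g(x_i)-y_i)\ge0$ for all $i$. By separation, the convex hull of their restrictions contains this box. Dyadic convex combinations approximate its vertices and give a cube.

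Fix $J$. Let $A_i(t)=\int_{-\infty}^ts(Z_i)Y_i\,du$ and $L_i=A_i(\infty)$, and let $\tau_i$ be the left-continuous inverse of $A_i$. By (2), independence and a change of variables,
$$\mathbb P\big[\max_{i\le d}T_i<\infty,\ (\zeta_i(T_i))_i\in B_J\big]=\mathbb E[\mathrm{vol}(G)],$$
where
$$G=\Big\{u\in\prod_{i\le d}(0,L_i):(\zeta_i(\tau_i(u_i)))_i\in B_J\Big\}.$$

Let $u\in G$ have witness $g$. Suppose that $u-\theta1_J\in G$ for some $\theta>0$, where $1_J$ is the indicator vector of $J$. At this second point, $g$ is still $i$-high for $i\notin J$. By the definition of $B_J$, there is then an $i\in J$ with
$$(g/s)\big(Z_i(\tau_i(u_i-\theta))\big)\ge\eta\beta .$$
On the other hand, $\int_0^{u_i}(g/s)(Z_i(\tau_i(t)))\,dt\le n^3$ because $g$ is a witness. By Markov's inequality, these $\theta$ form a set of measure at most $dn^3/(\eta\beta)$. Since $u\in G$ was arbitrary, every line of direction $1_J$ meets $G$ in a set of parameters of measure at most $dn^3/(\eta\beta)$.

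Each such line enters the box through a face $\{u_j=0\}$ with $j\in J$, and the corresponding parametrization has Jacobian 1. Hence
$$\mathrm{vol}(G)\le\frac{dn^3}{\eta\beta}\sum_{j\in J}\prod_{i\ne j}L_i .$$
The $L_i$ are independent with means at most 1. Take expectations and sum over $J$. □

If $S$ is convex, take all $\beta_i=e^{n^2}$ and sum over the at most $n^d$ choices of individuals. This proves the second assertion.

In general, set $\alpha_0=n^2$ and $\alpha_{j+1}=\exp(\sqrt{\alpha_j})$, and call $[\alpha_j,\alpha_{j+1})$ the $j$-th *shell*. Suppose that, for some $g$ with $\int g\,dM\le n^3$, the function $\log(g/s)$ lies in this shell at $d$ events. Then the event of Claim 2 occurs for these individuals with $\beta_i=[(g/s)(X_i)]\ge e^{\alpha_j-1}$. Each $\beta_i$ has at most $\alpha_{j+1}/\eta$ possible values. By (4), the probability of this is at most
$$n^d\Big(\frac{\alpha_{j+1}}\eta\Big)^d\,\frac{2^dd^2n^3}{\eta}\,e^{1-\alpha_j}\le\exp\big(10d\log n+d\sqrt{\alpha_j}-\alpha_j\big)\le e^{-\alpha_j/2}.$$
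These bounds sum to at most $n^{-2}$. Outside an event of that probability, every such $g$ has fewer than $d$ events in each shell.

We have $\alpha_{j+1}\ge2\alpha_j$ and $\alpha_{j+2}\ge e^{\alpha_j}$, so $\log^*\alpha_j\ge j/2$. An interval of length $w$ that meets $t\ge3$ shells contains a whole shell of index at least $t-2$, whence $w\ge\alpha_{t-2}$. Any interval of length $w$ therefore meets at most $2\log^*w+2$ shells.

Let $E$ achieve the minimum in $\pi(g)$. On the events indexed by $E$, the oscillation of $\log(g/s)$ is at most $\omega_E(g)+\omega_{\hat I}(s)$. Since $\log^*(x+y)\le(\log^*x\vee\log^*y)+1$,
$$N(g\ge e^{n^2}s)\le|\hat I\setminus E|+d\big(2\log^*\omega_E(g)+2\lambda_n+4\big).\qquad\square$$

**4.3. Proof of Theorem 3.** Since $\mathbb E[h^2(s,0)]\le1/2$, we may assume (4). Fix $f\in S$ with $\mathbb E[h^2(s,f)]<\infty$. If $S$ is convex, read $0$ for $\lambda_n$ throughout. For a function $v$, let $\mathcal R_v=\{x:v(x)\not\approx f(x)\}$.

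**Claim 3.** $\displaystyle\ \mathbb E\Big[n\min_{v\in\mathcal L}p(\mathcal R_v)\Big]\le C\big\{n\mathbb E[h^2(s,f)]+k\log n+d\,\mathbb E[\lambda_n]\big\}.$

*Proof.* We work on the first group. The left-hand side is at most $n$. We may therefore assume that $\mathbb E[h^2(s,f)]\le1$, and discard events of probability $O(n^{-2})$. We have
$$\int_Af\,dM\le2\Lambda(A)+4H^2(s,f)\quad\text{for all measurable }A.\tag{6}$$
Thus $\mathbb E\int f\,dM\le6n$. We may assume that $f\in S'$ and that the conclusion of Proposition 2 holds.

Let $K=N(f/s\notin[1/2,2])+2d\lambda_n+4d$. Where $f/s\notin[1/2,2]$, we have $s\le12(\sqrt s-\sqrt f)^2$. Hence
$$\mathbb E[K]\le24n\mathbb E[h^2(s,f)]+2d\,\mathbb E[\lambda_n]+4d.$$
Choosing for $E$ the events at which $f/s\in[1/2,2]$ shows that $\pi(f)\le K$. By Proposition 2,
$$N(g>2e^{n^2}f)\le\pi(g)+K\quad\text{for all }g\in S'.\tag{7}$$
It follows that $\Gamma(g_0)\le\Gamma(f)\le2K$. Taking $g'=f$ in $\Gamma(g_0)$ gives $N(f>2e^{n^2}g_0)+\pi(g_0)\le3K$.

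Combine this with (7) for $g=g_0$ and with $N(f=0)\le K$. At all but at most $5K$ events, we obtain $f>0$ and $|\log(f/g_0)|\le n^2+1$. Apply Lemma 1 to these events, with $w=0$. It yields $v\in\mathcal L$ with $N(\mathcal R_v)\le5K$, of the form
$$v=\Phi_0\big((X_{i_j},[f(X_{i_j})])_{j\le k}\big).$$
If there are no such events, $v=0$ satisfies the same inequality.

Now fix $(i_1,\dots,i_k)$ and condition on these individuals. The number of other events in $\mathcal R_v$ is binomial, with at least $n/3-k$ trials and parameter $p(\mathcal R_v)$. Its Laplace transform at $-1$ shows that, with probability at least $1-e^{-\xi}$,
$$(n/3-k)\,p(\mathcal R_v)\le2N(\mathcal R_v)+2\xi .$$
Take $\xi=(k+2)\log n$ and a union bound over the at most $n^k$ tuples and $v=0$. We obtain $np(\mathcal R_v)\le C(K+k\log n)$. □

From now on, we condition on the first group and work on the second. The list $\mathcal L$ is then fixed.

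**Claim 4.** *With probability at least $1-4n^{-2}$, all $\kappa\in\mathcal L\times S$ satisfy $\Lambda(W_\kappa)\le6N(U_\kappa)+Ck\log n$.*

*Proof.* Given the data, draw independent Poisson processes $N_i'$ with intensities $\Lambda_i$, and let $N'$ be their sum. The individuals remain independent when these auxiliary points are attached to them. Since $e^{1/3}-1\le1-e^{-1}$, (3) gives, for any fixed set $G$,
$$\mathbb E\exp\big(N_i'(G)/3-N_i(G)\big)\le1.\tag{8}$$
In particular, with probability at least $1-n^{-2}$, no individual has more than $m=\lceil10\log n\rceil$ auxiliary points. We restrict attention to this event, and note that $n(m+1)\le n^2$.

Let $\kappa=(v,g)$ with $N'(W_\kappa)>0$. Let $E$ consist of the auxiliary points in $W_\kappa$ and of the events outside $U_\kappa$ at which $v>0$. Take $w=v/8$. Then $g\vee w=v/8$ at the former points, and $g\vee w\in[v/2,2v]$ at the latter. Let $\Phi$ be the function given by Lemma 1, and let $G=\{\Phi<v/4\}$. Then
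$$N'(W_\kappa)\le N'(G),\qquad N(G)\le N(U_\kappa).$$

The set $G$ is specified by $v$ and, for each $j\le k$, by three items:

- an individual;
- a rank in $\{0,\dots,m\}$, which designates its event or one of its auxiliary points as $x_j$;
- an integer $e_j$ with $|e_j|\le3n$, such that $y_j=[v(x_j)]e^{\eta e_j}$.

There are at most $e^{Ck\log n}$ specifications. For each of them, condition on the individuals it names and apply (8) to the others. The named individuals add at most $km$ to $N'(G)$. A union bound gives a universal $C_1\ge4$ such that, with probability at least $1-2n^{-2}$,
$$N'(W_\kappa)\le3N(U_\kappa)+C_1k\log n\quad\text{for all }\kappa.\tag{9}$$

Suppose that the data satisfy $\Lambda(W_\kappa)>6N(U_\kappa)+2C_1k\log n$ for some $\kappa$, and take the first such $\kappa$. Given the data, $N'(W_\kappa)$ is Poisson with mean $\Lambda(W_\kappa)\ge8$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$, in which case (9) fails. Such data therefore have probability at most $4n^{-2}$. □

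Let $q=q_\kappa$ and $q'=q_{\kappa'}$, where $\kappa=(v,g)$ and $\kappa'=(v',g')$. Lemma 1 of [Sar17], whose proof is pointwise and applies to any measure $M$, states that
$$\int\psi(q'/q)\,d\Lambda-\frac14\int(q'-q)\,dM\le3H^2(s,q)-\frac13H^2(s,q').\tag{10}$$
Since $\psi(x)=\tanh(\frac14\log x)$, we have $|\psi(q'/q)|\le|\psi(q/s)|+|\psi(q'/s)|$ where $s>0$. Also $s\,\psi^2(q/s)\le(\sqrt q-\sqrt s)^2$. Hence
$$\int\psi^2(q'/q)\,d\Lambda\le4H^2(s,q)+4H^2(s,q').\tag{11}$$
Apply (3) to $\varphi=\psi(v'/v)/24$, using $e^x-1\le x+x^2$ for $|x|\le1$. With probability at least $1-n^{-2}$, for all $v,v'\in\mathcal L$,
$$\int\psi(v'/v)\,d(N-\Lambda)\le\frac1{24}\int\psi^2(v'/v)\,d\Lambda+Ck\log n.\tag{12}$$

The functions $\psi(q'/q)$ and $\psi(v'/v)$ agree outside $W=W_\kappa\cup W_{\kappa'}$. We may thus replace $(v,v')$ by $(q,q')$ in (12), at the price of adding $2N(W)+3\Lambda(W)$. By Claim 4 and $W_\kappa\subset U_\kappa$, this price is at most $\mathrm{pen}(\kappa)+\mathrm{pen}(\kappa')+Ck\log n$. With (10) and (11), we get, for all $\kappa,\kappa'$,
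$$\mathbf T(q,q')\le\frac{19}6H^2(s,q)-\frac16H^2(s,q')+\mathrm{pen}(\kappa)+\mathrm{pen}(\kappa')+\Delta,\tag{13}$$
where $\Delta=Ck\log n$ outside an event of probability at most $5n^{-2}$. On that event, (13) holds with $\Delta=n+\Lambda(\mathcal X)$ by (10). The Cauchy–Schwarz inequality gives $\mathbb E[\Delta]\le Ck\log n$.

By (13) and the antisymmetry of $\mathbf T$,
$$\Upsilon(\kappa)\le\tfrac{19}6H^2(s,q_\kappa)+2\,\mathrm{pen}(\kappa)+\Delta,$$
$$\Upsilon(\hat\kappa)\ge\tfrac16H^2(s,\hat s_2)-\tfrac{19}6H^2(s,q_\kappa)-2\,\mathrm{pen}(\kappa)-\Delta.$$
Therefore
$$H^2(s,\hat s_2)\le38H^2(s,q_\kappa)+24\,\mathrm{pen}(\kappa)+12\Delta+6.\tag{14}$$

Take $\kappa=(v,f)$, where $v$ minimizes $p(\mathcal R_v)$ over $\mathcal L$. Then $q_\kappa\le8f$, so $q_\kappa$ is almost surely integrable. Moreover $U_\kappa\subset\mathcal R_v$, and $q_\kappa\approx f$ outside $\mathcal R_v$. Hence
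$$H^2(f,q_\kappa)\le C\gamma^2\int f\,dM+C\int_{\mathcal R_v}f\,dM,\qquad\mathrm{pen}(\kappa)\le20N(\mathcal R_v).$$
Insert this into (14), then use the triangle inequality, (6) and Claim 3. We find
$$\mathbb E[H^2(s,\hat s_2)]\le C\big\{n\mathbb E[h^2(s,f)]+n\gamma^2+k\log n+d\,\mathbb E[\lambda_n]\big\}.$$
The same holds for $\hat s_1$ on the first group. By convexity of the square, $nh^2(s,\hat s)$ is at most the sum of these two losses. Finally, $k\log n\le Cd\log^4n$. □

**4.4. Proof of Theorem 4.** We begin with two observations, which also serve for Theorem 6.

*Ratios in a cube.* Let $f=f_{\{1,\dots,d\}}$, let $i\in\sigma$ and let $j\notin\sigma$. Then
$$\frac{f_\sigma}f(x_j)<\frac{1-9\gamma}{1-\gamma}<\frac{1-\gamma}{1+\gamma}<\frac{f_\sigma}f(x_i)<\frac{1+\gamma}{1-\gamma}.\tag{15}$$
In particular, the points of a cube are distinct.

*Reduction to Poisson processes.* Let $Z$ be deterministic. Suppose that individual $j$ is generated from a Poisson process $\Pi_j$ of total intensity at most 1 and from independent variables whose law does not depend on $s$. Suppose also that $Y_j=1$ on a fixed set $I'$ whenever $\Pi_j$ is empty. Let
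$$L(\tilde s)=\frac12\int_{I'}\big(\sqrt s-\sqrt{\tilde s}\big)^2(Z(t))\,dt,$$
and let $\tilde s^{(j)}$ be the estimator $\tilde s$ computed with $\Pi_j$ replaced by the empty set. By independence,
$$\mathbb E[h^2(s,\tilde s)]\ge\frac1n\sum_j\mathbb E\big[1_{\Pi_j=\emptyset}L(\tilde s^{(j)})\big]\ge\frac1{en}\sum_j\mathbb E\big[L(\tilde s^{(j)})\big].$$
It thus suffices to bound from below a Bayes risk for the loss $L$, when $\Pi_1,\dots,\Pi_n$ are observed.

Let $d=D_n(S)\ge1$ and take a corresponding cube. Set $\delta_i=1-a_i/b_i\ge10\gamma=\sqrt{d/n}$. Choose disjoint time intervals $I_i$ of lengths $1/(10nb_i\delta_i^2)$ as follows.

- In framework 4, place them anywhere and set $Z=x_i$ on $I_i$.
- In framework 3, let $I_i$ start at $x_i$. First multiply the cube by a large rational number. The intervals are then short enough to be disjoint and, by right-continuity, for the inequalities defining the cube to hold throughout $I_i$.

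Let $\sigma$ be uniformly distributed and $s=f_\sigma$. Let each $\Pi_j$ have intensity $s\circ Z$ on $\bigcup_iI_i$. Its total intensity is at most $1.1\sum_ib_i|I_i|\le1$.

On each $I_i$, an individual enters state 1 at a uniform time in the first third and leaves it at a uniform time in the last third, all these times being independent. It otherwise waits in state 2. It is absorbed at the first point of $\Pi_j$ that finds it in state 1. This is a Markov process whose probability of two jumps in a short interval is quadratic in the length. The reduction applies with $I'$ the union of the middle thirds.

Compare the law of $(\Pi_j)_j$ given $\sigma$ with its law under the intensity equal to $b_i$ on $I_i$. The Kullback–Leibler divergence is at most
$$n\sum_i\int_{I_i}\frac{(s\circ Z-b_i)^2}{b_i}\,dt\le1.21\,n\sum_i|I_i|b_i\delta_i^2\le\frac d8 .$$
This bounds the mutual information between $\sigma$ and the data. As the bits of $\sigma$ are independent, their individual informations sum to at most $d/8$. By Pinsker's inequality, the total variation distance between the two laws given a bit is at most $1/2$ on average over the bits. Any guess of $\sigma$ thus makes at least $d/4$ errors in expectation.

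Guess that $i\in\sigma$ when $\tilde s\circ Z\ge(a_i+b_i)/2$ on at least half of the middle third of $I_i$. On $I_i$, the value of $s\circ Z$ is at distance at least $0.4\,\delta_ib_i$ from this threshold. An error therefore forces $(\sqrt s-\sqrt{\tilde s})^2\circ Z\ge b_i\delta_i^2/30$ on a subset of the middle third of length at least $|I_i|/6$. Each error adds at least $c/n$ to $L$. □

**4.5. Proof of Corollary 5.** The inequalities follow from (1) and Theorems 3 and 4, since $\lambda_n\le\lambda(S)$ almost surely when $s\in S$. If $R_n(S)\to0$, then $D_n(S)/n\to0$ by Theorem 4.

Conversely, suppose that $D_n(S)/n\to0$. Given $\varepsilon\in(0,1)$, choose $n_0$ such that $d=D_{n_0}(S)+1\le\varepsilon n_0$. Apply Theorem 3 for all $n\ge n_0$ with this $d$ and with $\gamma=\frac1{10}\sqrt{d/n_0}$. This gives $\limsup R_n(S)\le C\varepsilon$. The same arguments apply to $R_n'$. □

**4.6. Proof of Theorem 6.** We build finite families $\mathcal G_j$ of probability vectors on ordered sets of sizes $m_j$, and we write $z_j=m_0\cdots m_j$. Let $m_0=100J^2$. The family $\mathcal G_0$ consists of the uniform laws on the two halves of $\{1,\dots,m_0\}$, said to be of types 0 and 1.

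Given $\mathcal G_{j-1}$, set $m=m_{j-1}$ and $Q=Q_j=z_{j-1}^3$. The new set is $\{0,\dots,Q-1\}^m$. We identify it with $\{1,\dots,m_j\}$ through the lexicographic order. For $y\in\{1,\dots,Q-1\}^m$ and $1\le a\le m$, let
$$B_a(y)=\{x:\ x_1=y_1,\dots,x_{a-1}=y_{a-1},\ x_a=y_a-1\}.$$
These sets are intervals of sizes $Q^{m-a}$, and $B_1(y)<\dots<B_m(y)$.

For $g\in\mathcal G_{j-1}$, let $g^y$ equal $g(a)Q^{a-m}$ on $B_a(y)$ and 0 elsewhere. To sample from $g^y$, one draws $a$ from $g$ and *lifts* it to a uniform point of $B_a(y)$. Let $\mathcal G_j$ consist of all the $g^y$, each inheriting the type of $g$. By induction, their positive values lie in $[1/z_j,1]$.

Two facts follow from the definition of $B_a$.

(a) If $B_a(y)$ meets $B_a(y')$, then $y$ and $y'$ share their first $a$ digits. Hence $B_{a'}(y)=B_{a'}(y')$ for all $a'\le a$.

(b) If $B_a(y)$ meets $B_{a+t}(y')$ with $t>0$, then $a$ is the first index at which $y$ and $y'$ differ, and $B_{a+t}(y')\subset B_a(y)$.

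**Claim 5.** *Let $F,G\in\mathcal G_j$, and let $x\le x'\le x''$ be points at which $F>0$. If the values of $G/F$ at $x$ and $x''$ are positive and within a factor 2 of each other, then $G/F$ takes the same value at all three points.*

*Proof.* This is clear for $j=0$. Let $F=f^y$ and $G=g^{y'}$. On $B_a(y)\cap B_{a+t}(y')$, the ratio equals $Q^tg(a+t)/f(a)$. Since $Q>2z_{j-1}^2$, the integer $t$ is the same at $x$ and $x''$.

Suppose that $t=0$, and let $a\le a'\le a''$ be the indices of the intervals of $y$ containing the three points. By (a), these intervals are the same for $y'$. The induction hypothesis applies to $f,g$ at $a,a',a''$.

Suppose that $t>0$. By (b), $x$ and $x''$ lie in a single interval $B_{a+t}(y')\subset B_a(y)$. So does $x'$, and both functions are constant there. The case $t<0$ follows by exchanging $y$ and $y'$. □

**Claim 6.** *Two elements $F,G$ of $\mathcal G_J$ of different types satisfy $\sum_x\sqrt{F(x)G(x)}\le1/2$.*

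*Proof.* This affinity is 0 at level 0. For $f^y$ and $g^{y'}$, the sets $B_a(y)\cap B_a(y')$ contribute at most the affinity of $f$ and $g$. By (b), each $t\ne0$ contributes at most one further term, of size at most $Q^{-|t|/2}$. The affinity at level $J$ is thus at most $4\sum_jQ_j^{-1/2}\le1/2$. □

Starting from $u\le J$ points $a_1<\dots<a_u$ of level 0, lift them successively to level $J$. At each level, use one uniformly drawn $y$, common to all the points and independent of the past. Lifting preserves their order.

**Claim 7.** *For any two starting configurations of $u$ points, the laws of the lifted points at level $J$ are within $1/10$ in total variation.*

*Proof.* Consider one lifting of $i$ points $a_1<\dots<a_i$. At a cost of $m/Q$ in total variation, we may take $y$ uniform on $(\mathbb Z/Q\mathbb Z)^m$ and read $y_a-1$ modulo $Q$. The lift $x$ of $a_i$ is then uniform, and it agrees with $y$ on the first $a_i-1$ digits. Given $x$, the other lifts are independent and uniform on $B_{a_1}(x),\dots,B_{a_{i-1}}(x)$. The joint law of the $i$ lifts therefore does not depend on $a_i$.

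Let $\varepsilon_{j,i}$ be the total variation distance between the two laws of the first $i$ points at level $j$. We have shown that
$$\varepsilon_{j,i}\le\varepsilon_{j-1,i-1}+2m_{j-1}/Q_j,\qquad\varepsilon_{j,0}=0.$$
Since $u\le J$, it follows that $\varepsilon_{J,u}\le2\sum_{j\ge0}z_j^{-2}\le1/10$. □

View the elements of $\mathcal G_J$ as right-continuous step densities on $[0,1)$. Let $S$ consist of the functions
$$t\mapsto\theta\sum_{b=0}^{\ell-1}g_b(t-b),\qquad \theta\in\mathbb Q\cap(0,\infty),\quad g_0,\dots,g_{\ell-1}\in\mathcal G_J .$$

Suppose that a cube has three points in one block $[b,b+1)$. Apply (15) to the set $\sigma$ that omits only the middle one. Since $(1.1/0.9)^2<2$, this contradicts Claim 5. Hence $D_n(S)\le2\ell$. Moreover $z_j\le\exp(\exp z_{j-1})$, so $\lambda(S)\le2J+\log^*m_0\le CJ$.

For the lower bound, take $\theta=J/(10n)$. Independently in each block, draw $g_b$ by choosing its type and all its parameters $y$ uniformly. Individual $j$ stays in state 1 until the first point of a Poisson process $\Pi_j$ with intensity $s$, where it is absorbed. As $\ell\theta\le1$, the reduction of Section 4.4 applies with $I'=[0,\ell)$. The superposition of the $\Pi_j$ is sufficient, and its blocks are independent.

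The number of points in a block is Poisson with mean $J/10$, whatever the type. It exceeds $J$ with probability at most $1/10$. Otherwise, the level 0 points from which they are lifted are distinct, except with probability at most $J^2/m_0=1/100$. By Claim 7, the laws of a block given the two types are within $1/2$ in total variation. Any guess of its type is thus wrong with probability at least $1/4$.

Guess the type of the element of $\theta\mathcal G_J$ closest to $\tilde s$ on the block in Hellinger distance. By Claim 6 and the triangle inequality, an error adds at least $\theta/8$ to $L$. The Bayes risk is therefore at least $\ell\theta/32$, which proves the first assertion.

For the second assertion, take $\ell=1$, translate the cone of index $J$ to $[J-1,J)$, and form the union over $J\ge1$. Suppose that it contains a cube with three points. The two functions compared in (15) are both positive at the outer points, so they come from the same cone, and Claim 5 gives a contradiction as before. Hence $D_n(S)\le2$ for all $n$. The lower bound follows from the cone of index $J=n$. □
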